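\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\PP}{\mathrm P}
\newcommand{\tq}{\tilde q}

\title{A short proof of convergence of smoothed policy iteration\\ for Cournot mean field games of controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Camilli, Lauri\`ere and Tang showed that smoothed policy iteration converges to the unique weak solution of a Cournot mean field game on a bounded interval, with nondegenerate diffusion, positive initial density and nonincreasing price function. We give a simpler proof under the same assumptions. One identity, which compares the potentials of two policies, shows that there is at most one equilibrium and that the iterates form a Cauchy sequence. Existence and convergence in norm follow without a compactness argument. The only parabolic regularity result we use is the linear $W^{1,2}_r$ estimate.
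\end{abstract}

\section{Introduction}

Mean field games (MFG) \cite{HCM,LL} describe equilibria among a continuum of small agents. In the Cournot model of Gu\'eant, Lasry and Lions \cite{GLL}, the agents extract an exhaustible resource and interact through its price. A producer with inventory $x\in(0,L)$ chooses an extraction rate $q\ge0$, pays the cost $\gamma q+\kappa q^2$ and discounts at rate $\lambda$, where $\gamma,\kappa,\lambda>0$. The inventory is perturbed by noise, absorbed at $0$ and reflected at $L$. On $Q=(0,T)\times(0,L)$, the value function $u$, the density $m$ and the equilibrium policy $q$ solve
\begin{equation}\label{MFG}
\left\{\begin{aligned}
(i)\quad&\partial_tu+\sigma^2\partial^2_{xx}u-\lambda u+\sup_{y\ge0}\big\{y(\PP(t)-\gamma-\partial_xu)-\kappa y^2\big\}=0,\\
&u(t,0)=\partial_xu(t,L)=0,\qquad u(T,\cdot)=u_T,\\
(ii)\quad&\partial_tm-\partial^2_{xx}(\sigma^2m)-\partial_x(qm)=0,\\
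&m(t,0)=\big(\partial_x(\sigma^2m)+qm\big)(t,L)=0,\qquad m(0,\cdot)=m_0,\\
(iii)\quad&q=\Big(\frac{\PP(t)-\gamma-\partial_xu}{2\kappa}\Big)_+,\qquad \PP(t)=P\Big(t,\int_0^Lqm\,dx\Big).
\end{aligned}\right.
\end{equation}
Here $\sigma=\sigma(x)$, and $P(t,a)$ is the price when the total production is $a$. Related models are studied in \cite{CS,GB}, and the potential structure of such games in \cite{BHP,GM}.

Smoothed policy iteration (SPI), due to Tang and Song \cite{TS}, evaluates the current policy by solving two linear equations and then takes a small step towards the greedy policy. Camilli, Lauri\`ere and Tang \cite[Theorem 4.5]{CLT} showed that it converges to the unique weak solution of \eqref{MFG}. Like \cite{TS}, they follow the analysis of fictitious play by Cardaliaguet and Hadikhanloo \cite{CH}. A potential $J$ almost increases along the iterates, so a series of residuals converges. A lemma on slowly varying sequences then shows that the residuals tend to zero. Weak compactness provides cluster points, which have to be identified as solutions of the nonlinear system, and a separate Lasry--Lions uniqueness argument shows that they coincide. A version of the lemma on sequences is also used in the recent work \cite{Mey} on fictitious play for games of controls. For fictitious play on the torus, Lavigne and Pfeiffer \cite{LP} bound the distance to the equilibrium by the gap in the potential and obtain rates, taking existence from \cite{BHP}.

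In this paper we prove the theorem of \cite{CLT}, under its original hypotheses (Assumption \ref{ass}), by a shorter route. We keep the first step of that argument and replace the others by the inequality
\begin{equation}\label{key}
\kappa e^{-\lambda T}\int_Q m_{\tq}\,|\tq-G(q)|^2\le J(q)-J(\tq)+C\int_Q\ell_q(q).
\end{equation}
Here $q,\tq$ are any two policies with values in the interval $[0,R]$ used by the algorithm, $m_{\tq}$ is the density generated by $\tq$, $G(q)$ is the greedy update of $q$, and $\ell_q(q)\ge0$ is the residual of $q$ in the Hamilton--Jacobi--Bellman equation. Equilibria have zero residual, so \eqref{key} gives uniqueness. Along the algorithm $J$ converges, so \eqref{key} says that \emph{all} late iterates are close to the greedy update of \emph{one} late iterate with small residual. Hence the iterates form a Cauchy sequence. The preliminary analysis is lighter as well. After one integration in $x$, the Fokker--Planck--Kolmogorov (FPK) equation $(ii)$ has the same form as the policy evaluation equation, and we need neither Harnack's inequality nor quasilinear estimates. We do not obtain a rate of convergence.

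The identity behind \eqref{key} is a mean field version of the performance difference lemma of Kakade and Langford \cite{KL}; see also \cite{BR}. The idea of using it twice, for improvement and for near-optimality, comes from their analysis of conservative policy iteration. Their bounds involve a ratio of state distributions, whose role is taken here by an estimate based on Moser's logarithmic test function \cite{Mos}. The integrated density was used for exhaustible resources in \cite{LY}.

\section{Assumptions and preliminary results}

We fix $r>3$ and write $\|\cdot\|_s$ for the norm of $L^s(Q)$. The space $W^{1,2}_s(Q)$ consists of the functions $v$ with $v,\partial_tv,\partial_xv,\partial^2_{xx}v\in L^s(Q)$. We set
\begin{gather*}
V=\{\varphi\in H^1(0,L):\varphi(0)=0\},\qquad \W=\{m\in L^2(0,T;V):\partial_tm\in L^2(0,T;V')\},\\
\mathbb X=W^{1,2}_r(Q)\times\big(\W\cap L^\infty(Q)\big)\times L^\infty(Q),
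\end{gather*}
with their natural norms. The following hypotheses, which are those of \cite{CLT}, hold throughout.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[\rm(A.1)] $m_0\in\mathcal C^3([0,L])$ is a probability density with $m_0(0)=0$ and $m_0>0$ on $(0,L]$.
\item[\rm(A.2)] $u_T\in\mathcal C^3([0,L])$ is nondecreasing and $u_T(0)=u_T'(L)=0$.
\item[\rm(A.3)] $P=\partial_a\Phi$ with $\Phi\in\mathcal C^3([0,T]\times[0,\infty))$, $\partial_aP\le0$, and $\gamma<P(t,0)\le\gamma+C_P$ for a constant $C_P>0$.
\item[\rm(A.4)] $\sigma\in\mathcal C^2([0,L])$ and $\sigma\ge\sigma_0>0$.
\end{itemize}
\end{assumption}

\begin{definition}\label{weak}
Given $q\in L^\infty(Q)$, a weak solution of \eqref{MFG}$(ii)$ is a function $m\in\W$ such that $m(0,\cdot)=m_0$ and, for a.e.\ $t$,
\begin{equation}\label{FPK}
\langle\partial_tm,\varphi\rangle=-\int_0^L\big(\partial_x(\sigma^2m)+qm\big)\varphi'\,dx\qquad\forall\varphi\in V.
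\end{equation}
A weak solution of \eqref{MFG} is a triple $(u,m,q)\in\mathbb X$ with $q\ge0$ which satisfies $(ii)$ in this sense, and $(i)$ and $(iii)$ almost everywhere.
\end{definition}

\begin{remark}
The test functions are left free at $x=L$ in order to impose the flux condition. In \cite{CLT}, $(iii)$ is required pointwise. Requiring it only a.e.\ enlarges the class in which we prove uniqueness, and the solution we construct satisfies it everywhere.
\end{remark}

We use the standard chain rule in $\W$. Let $z\in\W$ and $\chi\in\mathcal C^1([0,L])$, and let $F\in\mathcal C^1(\mathbb R)$ have a Lipschitz derivative, with $\chi(0)F'(0)=0$. Then $t\mapsto\int_0^L\chi F(z)\,dx$ is absolutely continuous, with derivative $\langle\partial_tz,\chi F'(z)\rangle$. The same holds with the two endpoints exchanged, and the product rule follows by polarization.

\subsection{A linear equation}

All our equations reduce to
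\begin{equation}\label{lin}
\partial_tv+\nu(x)\partial^2_{xx}v+b\,\partial_xv-cv+f=0,\qquad v(t,0)=\partial_xv(t,L)=0,\qquad v(T,\cdot)=g,
\end{equation}
where $\nu\in\mathcal C([0,L])$ is positive, $b\in L^\infty(Q)$, $c\ge0$ is a constant, and $g\in\mathcal C^2([0,L])$ satisfies $g(0)=g'(L)=0$. For $s\in\{2,r\}$ and $f\in L^s(Q)$, this problem has a unique solution in $W^{1,2}_s(Q)$, and
\begin{equation}\label{Lp}
\|v\|_{W^{1,2}_s(Q)}\le C\big(\|f\|_s+\|g\|_{\mathcal C^2}\big),
\end{equation}
where $C$ depends only on $\nu,c,s,L,T$ and a bound for $\|b\|_\infty$. This is the classical result \cite[Chapter IV, Theorem 9.1]{LSU} for the Dirichlet problem on $(0,2L)$: extend $\nu,f,g$ evenly and $b$ oddly across $x=L$, and note that the solution is even by uniqueness. Since $r>3$, the maps $v\mapsto v$ and $v\mapsto\partial_xv$ are bounded from $W^{1,2}_r(Q)$ to $\mathcal C(\overline Q)$ \cite[Chapter II, Lemma 3.3]{LSU}.

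\begin{lemma}\label{sign}
Let $v\in W^{1,2}_r(Q)$ solve \eqref{lin}. If $g'\ge0$ and $f=f(t)\ge0$ does not depend on $x$, then $\partial_xv\ge0$.
\end{lemma}
\begin{proof}
For $\varphi\in H^1(0,L)$ with $\varphi(L)=0$ we have $\int_0^L\partial_xv\,\varphi=-\int_0^Lv\varphi'$, hence $\langle\partial_t\partial_xv,\varphi\rangle=-\int_0^L\partial_tv\,\varphi'$. The function $w=\min(\partial_xv,0)$ vanishes at $x=L$. By the chain rule and Young's inequality,
\[
\frac12\frac d{dt}\int_0^Lw^2=-\int_0^L\partial_tv\,\partial_xw
=\int_0^L\big(\nu|\partial_xw|^2+bw\,\partial_xw+cw^2\big)-f(t)w(t,0)\ge-C\int_0^Lw^2.
\]
Thus $e^{2Ct}\int_0^Lw^2$ is nondecreasing. It vanishes at $t=T$, so $w=0$.
\end{proof}

\subsection{Policies and equilibria}

Let $R=C_P/(2\kappa)$, let $\Pi$ be the projection of $\mathbb R$ onto $[0,R]$, and set
\[
\K=\{q\in L^\infty(Q):0\le q\le R\}.
\]
To $q\in\K$ we attach the solution $m_q$ of \eqref{MFG}$(ii)$, the total production $\psi_q(t)=\int_0^Lqm_q\,dx$, the price $\PP_q(t)=P(t,\psi_q(t))$, and the solution $u_q$ of the policy evaluation equation
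\begin{equation}\label{eval}
\partial_tu_q+\sigma^2\partial^2_{xx}u_q-\lambda u_q+q(\PP_q-\gamma-\partial_xu_q)-\kappa q^2=0,
\end{equation}
with the boundary and terminal conditions of \eqref{MFG}$(i)$. The greedy update of $q$ is
\[
G(q)=\Pi\Big(\frac{\PP_q-\gamma-\partial_xu_q}{2\kappa}\Big)\in\K.
\]
From now on, $C$ denotes constants which depend only on the data and on $r$.

\begin{lemma}\label{stab}
For every $q\in L^\infty(Q)$, problem \eqref{MFG}$(ii)$ has a unique weak solution $m_q$, which is nonnegative and continuous on $\overline Q$. For $q\in\K$, equation \eqref{eval} has a unique solution $u_q\in W^{1,2}_r(Q)$, and $m_q,\psi_q,\PP_q,\partial_xu_q$ are bounded uniformly in $q$. For $q,\tq\in\K$,
\[
\|m_q-m_{\tq}\|_{\W\cap L^\infty}+\|\psi_q-\psi_{\tq}\|_r+\|u_q-u_{\tq}\|_{W^{1,2}_r(Q)}+\|G(q)-G(\tq)\|_r\le C\|q-\tq\|_r.
\]
\end{lemma}
\begin{proof}
Put $M(t,x)=\int_x^Lm(t,y)\,dy$. Then $\int_0^Lm\varphi=\int_0^LM\varphi'$ for $\varphi\in V$, and $\varphi\mapsto\varphi'$ is an isomorphism from $V$ onto $L^2(0,L)$. Hence $m$ is a weak solution if and only if $M\in W^{1,2}_2(Q)$ and
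\[
\partial_tM=\sigma^2\partial^2_{xx}M+\big((\sigma^2)'+q\big)\partial_xM,\qquad \partial_xM(t,0)=M(t,L)=0,\qquad M(0,x)=\int_x^Lm_0.
\]
This is problem \eqref{lin} for $v(t,x)=M(T-t,L-x)$, with $c=0$, $f=0$ and $g(x)=\int_{L-x}^Lm_0$. Note that $g'\ge0$ and $g'(L)=m_0(0)=0$. Since $\partial_xv(t,x)=m(T-t,L-x)$, the linear theory and Lemma \ref{sign} give existence, uniqueness, continuity and nonnegativity of $m_q$, and a uniform bound for $q\in\K$.

For $q,\tq\in\K$, the difference $M_q-M_{\tq}$ solves the equation of $M_q$ with zero initial datum and source $(\tq-q)m_{\tq}$. So \eqref{Lp} gives the estimate for $m_q-m_{\tq}$, and the one for $\psi_q-\psi_{\tq}$ follows. As $0\le\psi_q\le C$, (A.3) gives $|\PP_q|\le C$ and $|\PP_q-\PP_{\tq}|\le C|\psi_q-\psi_{\tq}|$.

Equation \eqref{eval} is \eqref{lin} with $b=-q$ and the uniformly bounded source $f_q=q(\PP_q-\gamma)-\kappa q^2$. This gives $u_q$ and the bound on $\partial_xu_q$. The difference $u_q-u_{\tq}$ solves the same problem with zero terminal datum and source $f_q-f_{\tq}-(q-\tq)\partial_xu_{\tq}$, whose $L^r$ norm is at most $C\|q-\tq\|_r$. We conclude by \eqref{Lp} and the Lipschitz continuity of $\Pi$.
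\end{proof}

The next lemma removes the weight $m_q$ from integral estimates, uniformly in $q$.

\begin{lemma}\label{pos}
Let $q_j\in\K$, and let $f_j\ge0$ be a bounded sequence in $L^\infty(Q)$. If $\int_Qm_{q_j}f_j\to0$, then $\int_Qf_j\to0$.
\end{lemma}
\begin{proof}
Fix $\delta\in(0,L/2)$, $\varepsilon\in(0,1/2)$ and $\eta\in\mathcal C_c^\infty(0,L)$ with $\eta=1$ on $[\delta,L-\delta]$. Let $q\in\K$ and $m=m_q$. Testing \eqref{FPK} with $\eta^2/(m+\varepsilon)$ gives
\[
\frac d{dt}\int_0^L\eta^2\log(m+\varepsilon)=\int_0^L(\sigma^2\xi+\theta\eta)(\xi-2\eta'),\qquad
\xi=\frac{\eta\,\partial_xm}{m+\varepsilon},\quad\theta=\frac{((\sigma^2)'+q)m}{m+\varepsilon}.
\]
Since $|\theta|\le C$ and $\sigma\ge\sigma_0$, the integrand on the right, a quadratic polynomial in $\xi$, is bounded below independently of $q$ and $\varepsilon$. Moreover $m_0$ has a positive minimum on the support of $\eta$. Hence $\int_Q\eta^2\log(m+\varepsilon)\ge-C_\eta$. Now $\log(m+\varepsilon)\le C$ everywhere, and $\log(m+\varepsilon)\le\log(2\varepsilon)<0$ on $\{m\le\varepsilon\}$. With a larger $C_\eta$, this set therefore has measure at most $2\delta T+C_\eta/|\log(2\varepsilon)|$. Consequently
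\[
\int_Qf_j\le\frac1\varepsilon\int_Qm_{q_j}f_j+\|f_j\|_\infty\Big(2\delta T+\frac{C_\eta}{|\log(2\varepsilon)|}\Big).
\]
Let $j\to\infty$, then $\varepsilon\to0$, then $\delta\to0$.
\end{proof}

As observed in \cite[Lemma 2.8]{CLT}, the cap $R$ does not affect equilibria, because $\partial_xu\ge0$. We deduce this from Lemma \ref{sign}.

\begin{lemma}\label{fix}
The weak solutions of \eqref{MFG} are exactly the triples $(u_q,m_q,q)$ with $q\in\K$ and $G(q)=q$.
\end{lemma}
\begin{proof}
Let $(u,m,q)$ be a triple of either kind. Since $m\ge0$, its price $\PP$ is well defined and bounded, and $\PP\le\gamma+C_P$. In both cases
\[
\partial_tu+\sigma^2\partial^2_{xx}u-\lambda u+H(t,\partial_xu)=0,\qquad H(t,p)=\max_{y\in A}\big\{y(\PP(t)-\gamma-p)-\kappa y^2\big\},
\]
with $A=[0,\infty)$ for a weak solution and $A=[0,R]$ for a fixed point of $G$. The function $H$ is locally Lipschitz in $p$, uniformly in $t$, and $\partial_xu$ is bounded. Hence $H(t,\partial_xu)=H(t,0)+b\,\partial_xu$ with $b\in L^\infty(Q)$. As $H(t,0)\ge0$, Lemma \ref{sign} gives $\partial_xu\ge0$. Thus $z=(\PP-\gamma-\partial_xu)/(2\kappa)\le R$, and in both cases $q=z_+=\Pi(z)$. So $q$ is the maximizer for both choices of $A$, equations \eqref{MFG}$(i)$ and \eqref{eval} coincide, and the triple is also of the other kind.
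\end{proof}

\section{Uniqueness of the solution}

We use the potential of \cite[Remark 2.2]{CLT}, completed by the terminal reward:
\[
J(q)=\int_0^Te^{-\lambda t}\Phi(t,\psi_q)\,dt-\int_Qe^{-\lambda t}(\gamma q+\kappa q^2)m_q+e^{-\lambda T}\int_0^Lu_T\,m_q(T,\cdot)\,dx.
\]
It is bounded on $\K$ by Lemma \ref{stab}. For $q\in\K$ and $y\in[0,R]$ we define, at each point of $Q$,
\[
h_q(y)=y(\PP_q-\gamma-\partial_xu_q)-\kappa y^2,\qquad \ell_q(y)=h_q(G(q))-h_q(y).
\]
Thus $\ell_q(y)$ is the loss from extracting at rate $y$ instead of the greedy rate. It is a quadratic polynomial in $y$ with leading coefficient $\kappa$, and its minimum on $[0,R]$ is $\ell_q(G(q))=0$. In its Taylor expansion at this minimizer the linear term is nonnegative on $[0,R]$, so
\begin{equation}\label{quad}
\kappa|y-G(q)|^2\le\ell_q(y)\le C\qquad\forall y\in[0,R].
\end{equation}

\begin{lemma}\label{diff}
For all $q,\tq\in\K$,
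\begin{equation}\label{id}
J(\tq)-J(q)=\int_Qe^{-\lambda t}m_{\tq}\big(\ell_q(q)-\ell_q(\tq)\big)-B,\qquad\text{where }\ 0\le B\le C\|\tq-q\|_r^2.
\end{equation}
In particular, \eqref{key} holds.
\end{lemma}
\begin{proof}
Test the FPK equation for $m_{\tq}$ with $e^{-\lambda t}u_q$ and integrate by parts. There are no boundary terms, because $m_{\tq}(t,0)=\partial_xu_q(t,L)=0$. Using \eqref{eval}, we find
\begin{align*}
\frac d{dt}\int_0^Le^{-\lambda t}u_qm_{\tq}
&=\int_0^Le^{-\lambda t}m_{\tq}\big(\partial_tu_q+\sigma^2\partial^2_{xx}u_q-\lambda u_q-\tq\,\partial_xu_q\big)\\
&=\int_0^Le^{-\lambda t}m_{\tq}\big(h_q(\tq)-h_q(q)-\tq\,\PP_q+\gamma\tq+\kappa\tq^2\big).
\end{align*}
Integration in time gives
\[
J(\tq)=\int_0^Lu_q(0,\cdot)\,m_0\,dx+\int_Qe^{-\lambda t}m_{\tq}\big(\ell_q(q)-\ell_q(\tq)\big)+\int_0^Te^{-\lambda t}\big(\Phi(t,\psi_{\tq})-\PP_q\psi_{\tq}\big)dt.
\]
Subtracting the same formula with $\tq=q$, we obtain \eqref{id} with
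\[
B=\int_0^Te^{-\lambda t}\Big(\Phi(t,\psi_q)+\partial_a\Phi(t,\psi_q)(\psi_{\tq}-\psi_q)-\Phi(t,\psi_{\tq})\Big)dt.
\]
Concavity of $\Phi(t,\cdot)$ gives $B\ge0$. Taylor's formula and Lemma \ref{stab} give $B\le C\|\psi_{\tq}-\psi_q\|_2^2\le C\|\tq-q\|_r^2$. Finally, \eqref{key} follows from \eqref{id} by using $B\ge0$, $0\le m_{\tq}\le C$, and \eqref{quad} with $y=\tq$.
\end{proof}

\begin{theorem}\label{uniq}
Under Assumption \ref{ass}, any two weak solutions of \eqref{MFG} coincide.
\end{theorem}
\begin{proof}
By Lemma \ref{fix}, it suffices to compare two fixed points $q,\tq$ of $G$. Label them so that $J(q)\le J(\tq)$. Since $\ell_q(q)=0$, \eqref{key} gives $\int_Qm_{\tq}|\tq-q|^2=0$. Lemma \ref{pos}, applied to constant sequences, yields $\tq=q$.
\end{proof}

\section{Learning algorithm and existence of the solution}

In our notation, the SPI algorithm of \cite[Section 4]{CLT} reads, for $n\ge0$,
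\begin{equation}\label{SPI}
m^{(n)}=m_{\bar q^{(n)}},\qquad u^{(n)}=u_{\bar q^{(n)}},\qquad q^{(n+1)}=G(\bar q^{(n)}),\qquad\bar q^{(n+1)}=(1-\zeta_n)\bar q^{(n)}+\zeta_nq^{(n+1)}.
\end{equation}
We allow any learning rates such that
\begin{equation}\label{rates}
\zeta_0=1,\qquad0\le\zeta_n\le1,\qquad\sum_n\zeta_n=\infty,\qquad\sum_n\zeta_n^2<\infty.
\end{equation}
This covers the rates $\zeta_n=\beta/(n+\beta)$, $\beta=1,2,\dots$, of \cite{CLT}. The initial policy $\bar q^{(0)}\in L^\infty(Q)$ is arbitrary, provided that its total production lies in the domain of $P$, so that the first iteration is defined. This holds, for example, if $\bar q^{(0)}\ge0$. Since $\zeta_0=1$, we have $\bar q^{(n)}\in\K$ for all $n\ge1$.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, system \eqref{MFG} has a unique weak solution $(u,m,q^*)$. The policy $q^*$ is continuous on $\overline Q$ and satisfies \eqref{MFG}$(iii)$ at every point. For any initial policy as above and any rates satisfying \eqref{rates},
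\[
(u^{(n)},m^{(n)},q^{(n)})\to(u,m,q^*)\ \text{ in the norm of }\mathbb X,\qquad \|\bar q^{(n)}-q^*\|_\infty\to0.
\]
\end{theorem}
\begin{proof}
For $n\ge1$, write $J_n=J(\bar q^{(n)})$, $F_n=\ell_{\bar q^{(n)}}(\bar q^{(n)})\ge0$ and $a_n=\int_Qe^{-\lambda t}m^{(n+1)}F_n$.

\smallskip
\textit{Step 1: the potential converges, and some residuals are small.}
The function $\ell_{\bar q^{(n)}}$ is convex and vanishes at $q^{(n+1)}$, so $\ell_{\bar q^{(n)}}(\bar q^{(n+1)})\le(1-\zeta_n)F_n$. As $|\bar q^{(n+1)}-\bar q^{(n)}|\le R\zeta_n$, identity \eqref{id} gives
\[
J_{n+1}-J_n+C\zeta_n^2\ge\zeta_na_n\ge0.
\]
The sequence $J_n+C\sum_{k<n}\zeta_k^2$ is therefore nondecreasing and bounded. Hence $J_n$ converges and $\sum\zeta_na_n<\infty$. Since $\sum\zeta_n=\infty$, there are indices $k_j\to\infty$ with $a_{k_j}\to0$. By Lemma \ref{pos}, $\int_QF_{k_j}\to0$.

\smallskip
\textit{Step 2: the policies form a Cauchy sequence.}
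Let $n_j\to\infty$ be any sequence of indices. By \eqref{key} and Step 1,
\[
\kappa e^{-\lambda T}\int_Qm^{(n_j)}\big|\bar q^{(n_j)}-G(\bar q^{(k_j)})\big|^2\le J_{k_j}-J_{n_j}+C\int_QF_{k_j}\longrightarrow0.
\]
Lemma \ref{pos} removes the weight, and since all policies take values in $[0,R]$,
\begin{equation}\label{cauchy}
\big\|\bar q^{(n_j)}-G(\bar q^{(k_j)})\big\|_r\to0.
\end{equation}
The indices $k_j$ do not depend on the choice of $(n_j)$. Thus $\|\bar q^{(n_j)}-\bar q^{(n'_j)}\|_r\to0$ for any two sequences $n_j,n_j'\to\infty$, which means that $(\bar q^{(n)})$ is a Cauchy sequence in $L^r(Q)$. Let $q^*\in\K$ be its limit. By \eqref{cauchy} and the continuity of $G$, we have $G(q^*)=q^*$.

Set $(u,m)=(u_{q^*},m_{q^*})$. By Lemma \ref{fix} and Theorem \ref{uniq}, $(u,m,q^*)$ is the unique weak solution. By Lemma \ref{stab}, $u^{(n)}\to u$ in $W^{1,2}_r(Q)$, $m^{(n)}\to m$ in $\W\cap L^\infty(Q)$, and $q^{(n)}\to q^*$ in $L^r(Q)$. This proves existence and strong convergence. It remains to improve the norm for the policies.

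\smallskip
\textit{Step 3: the policies converge uniformly.}
Let $o(1)$ denote terms which tend to zero in $L^\infty$, and put $d_n(t)=\int_0^L(\bar q^{(n)}-q^*)m\,dx$. By Step 2,
\[
\partial_xu^{(n)}=\partial_xu+o(1),\qquad\psi_{\bar q^{(n)}}=\psi_{q^*}+d_n+o(1),\qquad0\le\psi_{q^*}+d_n\le C.
\]
The map $\Gamma(a)=\Pi\big((P(t,a)-\gamma-\partial_xu)/(2\kappa)\big)$ is nonincreasing and Lipschitz on $[0,C]$, uniformly in $(t,x)$. Hence
\begin{equation}\label{feedback}
q^{(n+1)}-q^*=\Gamma(\psi_{q^*}+d_n)-\Gamma(\psi_{q^*})+o(1)=-\theta_nd_n+o(1),\qquad0\le\theta_n(t,x)\le C,
\end{equation}
and the averaging step in \eqref{SPI} gives
\[
d_{n+1}=\Big(1-\zeta_n-\zeta_n\int_0^L\theta_nm\,dx\Big)d_n+\zeta_n\,o(1).
\]
For large $n$ the bracket lies in $[0,1-\zeta_n]$, so $s_n=\|d_n\|_\infty$ satisfies
\begin{equation}\label{rec}
s_{n+1}\le(1-\zeta_n)s_n+\zeta_n\,o(1).
\end{equation}
For each $\varepsilon>0$ this implies $(s_{n+1}-\varepsilon)_+\le(1-\zeta_n)(s_n-\varepsilon)_+$ for large $n$. As $\sum\zeta_n=\infty$, we get $s_n\to0$, and \eqref{feedback} gives $\|q^{(n)}-q^*\|_\infty\to0$. Then $\|\bar q^{(n)}-q^*\|_\infty$ also satisfies \eqref{rec}, and tends to zero.

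Finally, for the initial policy $\bar q^{(0)}=0$ all iterates are continuous on $\overline Q$. So $q^*$ has a continuous representative. For this representative both sides of \eqref{MFG}$(iii)$ are continuous, and they agree everywhere.
\end{proof}

\begin{remark}
The statement of \cite[Theorem 4.5]{CLT} does not specify a topology. Its proof works with weak convergence of $u^{(n)}$ in $W^{1,2}_r(Q)$, uniform convergence of $\partial_xu^{(n)}$ and $m^{(n)}$, and weak-$*$ convergence of the policies. Theorem \ref{main} implies each of these.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BR}
{\sc J.~Bhandari and D.~Russo}, {\em On the linear convergence of policy gradient methods for finite MDPs}, in Proceedings of AISTATS, 2021; arXiv:2007.11120.

\bibitem{BHP}
{\sc J.~F. Bonnans, S.~Hadikhanloo, and L.~Pfeiffer}, {\em Schauder estimates for a class of potential mean field games of controls}, Appl. Math. Optim., 83 (2021), pp.~1431--1464.

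\bibitem{CLT}
{\sc F.~Camilli, M.~Lauri\`ere, and Q.~Tang}, {\em Learning equilibria in Cournot mean field games of controls}, arXiv:2405.01812, 2024.

\bibitem{CH}
{\sc P.~Cardaliaguet and S.~Hadikhanloo}, {\em Learning in mean field games: the fictitious play}, ESAIM Control Optim. Calc. Var., 23 (2017), pp.~569--591.

\bibitem{CS}
{\sc P.~Chan and R.~Sircar}, {\em Bertrand and Cournot mean field games}, Appl. Math. Optim., 71 (2015), pp.~533--569.

\bibitem{GB}
{\sc P.~J. Graber and A.~Bensoussan}, {\em Existence and uniqueness of solutions for Bertrand and Cournot mean field games}, Appl. Math. Optim., 77 (2018), pp.~47--71.

\bibitem{GM}
{\sc P.~J. Graber and C.~Mouzouni}, {\em Variational mean field games for market competition}, in PDE Models for Multi-Agent Phenomena, vol.~28 of Springer INdAM Ser., Springer, Cham, 2018, pp.~93--114.

\bibitem{GLL}
{\sc O.~Gu\'eant, J.-M. Lasry, and P.-L. Lions}, {\em Mean field games and applications}, in Paris-Princeton Lectures on Mathematical Finance 2010, vol.~2003 of Lecture Notes in Math., Springer, Berlin, 2011, pp.~205--266.

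\bibitem{HCM}
{\sc M.~Huang, P.~E. Caines, and R.~P. Malham\'e}, {\em Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\epsilon$-Nash equilibria}, IEEE Trans. Automat. Control, 52 (2007), pp.~1560--1571.

\bibitem{KL}
{\sc S.~Kakade and J.~Langford}, {\em Approximately optimal approximate reinforcement learning}, in Proceedings of the 19th International Conference on Machine Learning, 2002, pp.~267--274.

\bibitem{LSU}
{\sc O.~A. Lady\v{z}enskaja, V.~A. Solonnikov, and N.~N. Ural'ceva}, {\em Linear and Quasilinear Equations of Parabolic Type}, vol.~23 of Translations of Mathematical Monographs, Amer. Math. Soc., Providence, RI, 1968.

\bibitem{LL}
{\sc J.-M. Lasry and P.-L. Lions}, {\em Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.

\bibitem{LP}
{\sc P.~Lavigne and L.~Pfeiffer}, {\em Generalized conditional gradient and learning in potential mean field games}, Appl. Math. Optim., 88 (2023), Paper No.~89.

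\bibitem{LY}
{\sc M.~Ludkovski and X.~Yang}, {\em Mean field game approach to production and exploration of exhaustible commodities}, arXiv:1710.05131, 2017.

\bibitem{Mey}
{\sc C.~Meynard}, {\em Learning controls in mean field games: the fictitious play and related gradient descent}, arXiv:2610.06292, 2026.

\bibitem{Mos}
{\sc J.~Moser}, {\em A Harnack inequality for parabolic differential equations}, Comm. Pure Appl. Math., 17 (1964), pp.~101--134.

\bibitem{TS}
{\sc Q.~Tang and J.~Song}, {\em Learning optimal policies in potential mean field games: smoothed policy iteration algorithms}, SIAM J. Control Optim., 62 (2024), pp.~351--375.

\end{thebibliography}

\end{document}
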